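# Online Decisions with Switching Costs Using Imperfect Next-Token Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who best responds to a next-token predictor loses little when the predictor has small excess log loss. This classical reduction assumes that a decision affects only the current round. We extend it, at the optimal rate, to learners who carry a state, such as a server assignment or a cache, and must plan ahead. Suppose that being in the wrong state costs at most $B$ and that the predictor has total excess log loss $R$. We show that planning in the predictor costs $O(\sqrt{B(\Gamma+B)R}+BR)$ more than the best online policy for the true input law, where $\Gamma$ is the expected dynamic regret of that policy. The bound involves no horizon, mixing time or number of states, and a lower bound matches it. We then remove the stochastic assumption. Every predictor has a small modification in which all finite-state planners have square-root regret on every input sequence. The proofs cut time into dynamic windows that each contain about one switching cost of regret.

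## 1 Introduction

We study the reduction from online decision making to next-token prediction. Inputs follow an unknown law $P$, and the learner acts as if they followed a model $Q$. The total excess log loss of the model is $R=\mathrm{KL}(P\|Q)$.

When each round's cost lies in $[0,1]$ and depends only on the current decision, the reduction is well understood. Best responding to $Q$ costs $O(\sqrt{TR})$ more than best responding to $P$ over $T$ rounds (Merhav and Feder 1998). The horizon can be replaced by the optimal cost, at an additive price of $O(R)$ (Hutter 2003). Moreover, any model can be slightly modified so that smooth best responses have low regret on adversarial inputs (Mohri et al. 2026).

Load balancing with migration, paging, and trading with transaction costs fall outside this theory. A decision in these problems persists, so the learner must roll the model far into the future. Small next-token errors may then compound. Already at $R=\ln 2$, the model can misjudge the cost of a policy by an amount linear in $T$.

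To our knowledge it has been open whether the reduction survives in such problems, and at what rate. The gap is visible for Bayesian learners. If the truth has prior weight $w$, the bound for a memoryless Bayesian learner depends on $\ln(1/w)$. The general bound for a Bayes-optimal planner depends on $1/w$ (Hutter 2002). Value bounds for Bayesian agents on restricted classes of environments are among the open problems listed by Hutter (2009).

In this paper we settle the question for inputs that the learner does not influence. The main tool comes from Wang et al. (2022). They observe that two runs can be aligned for one switching cost, and they end a planning window when its accumulated uncertainty reaches that cost. Each window then contributes $O(B)$ to the regret against the offline optimum. We use such windows to compare two *online* policies. Their contributions now form a supermartingale under the model, so $N$ windows cost $O(B\sqrt{NR})$ instead of $O(BN)$.

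### Main Contribution

- Planning in the model has excess cost $O(\sqrt{B(\Gamma+B)R}+BR)$ for arbitrary $P$ and $Q$ (Theorem 3.3). For Bayes-optimal planners, this replaces $1/w$ by $\ln(1/w)$ (Corollary 3.4).
- The learner may plan over shorter windows and retrain between them, at a price of $O(B)$ per window (Theorem 3.5). For Markov inputs this gives a polynomial-time algorithm that needs no mixing assumption (Corollary 3.6).
- For $\Gamma\ge B$, no algorithm improves on Theorem 3.3 by more than a constant factor (Theorem 3.7).
- The guarantee extends to approximate planners and to Hellinger error (Theorem 3.8).
- Every model is within total variation $\delta$ of one in which every finite-state planner competes with every finite-state controller on every input sequence. The regret depends on $\delta$ only through $\ln(1/\delta)$ (Theorem 4.1).

Two limitations are computational. Exact planning in a general model can take exponential time, and Theorem 4.1 is an existence result.

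### 1.1 Related Work

**Universal prediction and losses with memory.** Vitter and Krishnan (1996) turn compressors into prefetchers when changing the cache is free. Merhav et al. (2002) study losses that depend on past decisions. Given an explicit list of candidate laws, one can run a rarely switching experts algorithm over their optimal policies (Blum and Burch 2000; Geulen et al. 2010). This is logarithmic in the length of the list. It does not apply to a black-box model, and it gives no such bound for the Bayes-optimal policy.

**Forecasting for unknown agents.** U-calibration seeks forecasts that give every best-responding agent low regret (Kleinberg et al. 2023; Luo et al. 2024). Mohri et al. (2026) obtain low regret while staying close to a given model, by falling back on a Pólya urn. These agents use only the next prediction. A planner also uses the predictions for futures that never occur, so a repair made at one history changes its earlier decisions. Our fixed-point step follows the neutral measures of Levin (1976); see also Sandroni (2003) and Vovk et al. (2005). The new ingredient is the inequality to which it is applied.

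**Control with exogenous inputs.** Our problems are MDPs with exogenous inputs (Sinclair et al. 2023), and Assumption 3.2 resembles the chasability of Emek et al. (2020). Transportation inequalities convert KL error into cost error when $Q$ mixes (Marton 1996). We use optimality of the planner in place of mixing. Bellman martingales were used to study the fluctuations of optimal policies by Asriev and Rotar (1990) and Arlotto et al. (2014). We also use a capped form of the work function of Borodin et al. (1992).

## 2 Problem Statement

A problem has a finite input alphabet $\Theta$, a finite state set $\mathcal S$, a finite action set $\mathcal A$, and a start state $s_0$. In round $t$ the learner chooses $a_t$ and then sees $\theta_t$. It pays $c_t(s_{t-1},a_t,\theta_t)$ and moves to $s_t=\phi_t(s_{t-1},a_t,\theta_t)$. The maps $c_t$ and $\phi_t$ are known.

A *policy* $\pi$ chooses $a_t$ as a function of $\theta_{<t}$, and a randomized policy is a mixture of policies. Let $\mathrm{cost}(\pi)$ be the total cost of $\pi$ in $T$ rounds. Let $\mathrm{OPT}$ be the least total cost of any action sequence on the same inputs. The dynamic regret is
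$$\mathrm{Reg}(\pi)=\mathrm{cost}(\pi)-\mathrm{OPT}\ge0 .$$

**Definition 2.1.** For an input law $P$ on $\Theta^T$, let $\Gamma=\min_\pi \mathbb E_P\,\mathrm{Reg}(\pi)$. The *excess cost* of $\pi$ is
$$\Delta(\pi)=\mathbb E_P\,\mathrm{cost}(\pi)-\min_{\pi'}\mathbb E_P\,\mathrm{cost}(\pi').$$

The benchmark is the best of all online policies that know $P$. The quantity $\Gamma$ is what that policy would gain from seeing the future. We make no assumption on $P$.

### 2.1 Example: Switching Costs, Memory and Paging

Each of the following satisfies the two assumptions of Section 3 with the stated $B$. In each case, one run follows another by copying its actions.

- *Smoothed online optimization.* The state is the last decision. The cost is $f(x_t,\theta_t)+d(x_{t-1},x_t)$ with $f\in[0,1]$ and $d\in[0,b]$. Here $B=b+1$, and $\Gamma\le T+b$ if $d(x,x)=0$.
- *Losses with memory.* The cost lies in $[0,1]$ and depends on the input and the last $m+1$ decisions, where $m\ge1$. Here $B=m$.
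- *Paging.* The state is a cache of $k$ pages. An action specifies the new cache for each possible request, and the cost is the number of pages loaded. Here $B=k$.

**Paper structure.** Section 3 treats stochastic inputs and Section 4 treats adversarial inputs. Full proofs are in the appendix.

## 3 Planning Using Next-Token Predictions

**Assumption 3.1.** All costs $c_t$ lie in $[0,B]$.

**Assumption 3.2.** Fix a time $t$, two states $s,s'$, and a policy started in $s'$ after round $t$. There is a policy started in $s$ whose cost over rounds $t+1,\dots,t'$ is larger by at most $B$, for every $t'$ and every input sequence.

Some condition like Assumption 3.2 is needed. An irreversible first choice can cause linear excess cost at $R=\ln2$.

### 3.1 Predictions and Their Error

A *model* gives a distribution $q_t(\cdot\mid\theta_{<t})$ for every history. We write $Q$ for the resulting law and $p_t$ for the conditionals of $P$. The error of the model is
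$$R=\mathrm{KL}(P\|Q)=\mathbb E_P\sum_{t=1}^T\mathrm{KL}(p_t\|q_t).$$

### 3.2 Planning with a Fixed Horizon

The *planner* $\pi_Q$ is the optimal policy for $Q$. Set $V_T=0$ and, suppressing the history,
$$G_t(s,a)=\sum_{\theta_t}q_t(\theta_t\mid\theta_{<t})\big[c_t(s,a,\theta_t)+V_t(\phi_t(s,a,\theta_t))\big],\qquad V_{t-1}(s)=\min_aG_t(s,a).\tag{1}$$
The planner picks a minimizer of $G_t(s_{t-1},\cdot)$. It needs no knowledge of $R$ or $\Gamma$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for all $P$ and $Q$,*
$$\Delta(\pi_Q)\le 8\sqrt{B(\Gamma+3B)R}+32BR .$$

*Proof sketch.* Run $\pi_Q$ and the optimal policy for $P$ on the same inputs. For each, add the cost paid so far to the value $V_t$ of its current state. The difference of these sums is a supermartingale under $Q$. One input can change each value by order $T$, but the two values stay within $B$ of each other.

A round-by-round use of Pinsker's inequality would now give $O(B\sqrt{TR})$. To do better, end a window whenever the two policies have together accumulated order $B$ of new dynamic regret. However long the window is, the supermartingale moves by $O(B)$ across it. The expected number of windows is $O(1+(\Gamma+\Delta)/B)$. Hoeffding's lemma across windows and a change of measure complete the proof. ∎

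For unit losses and switching cost $b\ge1$, the bound is $O(\sqrt{bTR})$ when $b\le T$ and $R\le T/b$. An excess log loss of $\epsilon$ per token therefore costs $O(\sqrt{b\epsilon})$ per round.

The bound improves on predictable inputs. Suppose that point forecasts with valid error bounds exist. The algorithm of Wang et al. (2022) uses $I$ windows, each with total uncertainty cost at most $b$, and has dynamic regret at most $2bI$. Thus $\Gamma\le2b\,\mathbb E I$, and the planner has excess cost $O(b\sqrt{R\,\mathbb E I}+bR)$ without being given those forecasts.

**Corollary 3.4.** *Suppose $Q\ge wP$, as when $Q$ is a Bayes mixture that gives $P$ weight $w$. Then Theorem 3.3 holds with $R$ replaced by $\ln(1/w)$. Moreover, for every policy $\pi$ and all $\epsilon,\delta\in(0,1)$, with $P$-probability at least $1-\delta$,*
$$(1-\epsilon)\,\mathrm{Reg}(\pi_Q)\le(1+\epsilon)\,\mathrm{Reg}(\pi)+4\epsilon B+\frac{8B}{\epsilon}\ln\frac1{w\delta}.$$

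### 3.3 Unknown Horizon and Dynamic Planning Windows

The horizon may be unknown or too long to plan over, and the model may be retrained. Algorithm 1 allows for all three. Its stopping times refer to the inputs.

> **Algorithm 1: Planning in windows**
>
> Set $\sigma_1=0$. For $j=1,2,\dots$:
> 1. Using $\theta_{\le\sigma_j}$, choose a model $Q^j$ and a bounded stopping time $h_j>\sigma_j$.
> 2. Solve (1) in $Q^j$, with value zero at time $h_j$.
> 3. Follow this plan until a stopping time $\sigma_{j+1}\in(\sigma_j,h_j]$.

Let $Q$ be the model that uses the predictions of $Q^j$ in rounds $\sigma_j<t\le\sigma_{j+1}$, and let $R=\mathrm{KL}(P\|Q)$. Only the next-token predictions actually in force are charged.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, for every $T$, Algorithm 1 satisfies*
$$\Delta\le12\sqrt{B\Gamma R}+80BR+18B\,\mathbb E_PJ,$$
*where $J$ is the number of indices $j$ with $\sigma_j<T$.*

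Three choices of windows follow. The second is the probabilistic counterpart of the rule of Wang et al.: plan until the accumulated uncertainty exhausts a budget. Its scenario tree is that of a Tunstall (1967) code.

**Corollary 3.6.** *Let $T\ge2$.*

1. *With $\sigma_{j+1}=h_j=2^j-1$, the learner need not know $T$, and $J\le1+\log_2T$.*
2. *Fix $M\ge2$ and one model $Q$. End each window and its plan at $T$, or earlier once the inputs in the window have conditional probability below $1/M$. Each plan takes $MT$ model queries and $O(MT|\mathcal S||\mathcal A||\Theta|)$ operations at most, and $\mathbb E_PJ\le1+(\mathrm{Ent}(P)+R)/\ln M$, where $\mathrm{Ent}$ is Shannon entropy.*
3. *Let $P$ be any unknown time-homogeneous Markov chain on $m$ symbols, started from a given $\theta_0$. An instance of Algorithm 1 runs in time polynomial in $T,|\mathcal S|,|\mathcal A|,m$ and has $\Delta=O(m\sqrt{B\Gamma\log T}+Bm^2\log T)$.*

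The chain in part 3 may be periodic, reducible or arbitrarily slow to mix.

### 3.4 Lower Bound on the Excess Cost

A learner who knows $R$ might hope to do better by hedging against model error. It cannot, even with two decisions.

**Theorem 3.7.** *There is an absolute constant $\kappa>0$ with the following property. Let $b\ge1$ be an integer, $\Gamma_0\ge b$ and $R_0>0$. There are a smoothed problem with two decisions, losses in $\{0,1\}$, switching cost $b$ and horizon $T\le\max\{\Gamma_0,bR_0\}$, and a model $Q$, such that every randomized policy has*
$$\Delta\ge\kappa\big(\sqrt{b\Gamma_0R_0}+bR_0\big)$$
*for some $P$ with $\Gamma\le\Gamma_0$ and $\mathrm{KL}(P\|Q)\le R_0$.*

Since $B=b+1$, the minimax excess cost is $\Theta(\sqrt{B\Gamma R}+BR)$ for $\Gamma\ge B$. Planning as if the model were correct attains it.

### 3.5 Extension to Approximate Planners and Hellinger Error

The error $R$ is infinite if the model rules out an input that can occur. A smaller error, which is always finite, is
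$$R_H=\mathbb E_P\sum_{t=1}^TH_t\le R,\qquad H_t=\sum_{\theta}\Big(\sqrt{p_t(\theta)}-\sqrt{q_t(\theta)}\Big)^2 .$$
For any policy $\hat\pi$, let $\alpha_t=G_t(s_{t-1},a_t)-V_{t-1}(s_{t-1})$ be its planning error in round $t$.

**Theorem 3.8.** *Under Assumptions 3.1 and 3.2, every randomized policy $\hat\pi$ satisfies*
$$\Delta(\hat\pi)=O\Big(\sqrt{B(\Gamma+B)R_H}+BR_H+\mathbb E_P\sum_t\alpha_t\Big).$$

## 4 Planning Against Adversarial Inputs

We now drop the law $P$ and ask for one model that protects every planner on every input sequence. A deterministic learner can be forced into linear regret, so we randomize slightly. The *soft planner* $\tilde\pi_Q$ picks action $a$ with probability proportional to
$$\exp\big(-G_t(s_{t-1},a)/\gamma\big),\qquad\gamma=\frac{B}{T\ln|\mathcal A|}.$$
Its expected planning error is at most $\gamma\ln|\mathcal A|=B/T$ per round.

Call a problem *admissible* if $c_t$ and $\phi_t$ do not depend on $t$, if $|\mathcal A|\ge2$, and if Assumptions 3.1 and 3.2 hold. A *$k$-state controller* has $k$ memory values. It updates its memory by a fixed function of the memory and the input. It acts by a fixed function of the memory and its state.

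**Theorem 4.1.** *Fix $\Theta$, $T\ge2$, a model $Q_0$ and $\delta\in(0,1/2]$. There is a single model $Q\ge(1-\delta)Q_0$ such that, for every admissible problem, every $k$, every $k$-state controller $\pi$ and every sequence in $\Theta^T$,*
$$\mathbb E\,\mathrm{cost}(\tilde\pi_Q)-\mathrm{cost}(\pi)=O\Big(\sqrt{B\,\mathrm{Reg}(\pi)\,L}+BL\Big).$$
*The expectation is over the planner's coins, the constant is absolute, and*
$$L=|\mathcal S||\mathcal A||\Theta|\ln(T|\mathcal S||\mathcal A|)+k(|\mathcal S|+|\Theta|)\ln(k|\mathcal A|)+\ln(1/\delta).$$

*Proof sketch.* The window argument shows that, in any model, sequences on which its own planner does badly have exponentially small probability. A fixed-point theorem gives a model that places mass $\delta/2$ on its own worst sequences. Those sequences therefore cannot be very bad. ∎

For smoothed problems with $1\le b\le T$, this gives regret $O(\sqrt{bTL}+bL)$ against every fixed decision. The dependence $\sqrt{bT}$ is the minimax rate for experts with switching costs. The modification adds at most $2\delta$ to the total log loss of $Q_0$ on any sequence. By Theorem 3.8, the same planner thus keeps the stochastic guarantee of $Q_0$, up to constants and an additive $O(\sqrt{\delta B\Gamma}+B)$.

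## 5 Conclusion

The reduction from decisions to next-token prediction holds for learners with a state, provided that the inputs are exogenous and a wrong state has bounded cost. The effective horizon is the number of windows in which one switching cost of dynamic regret accumulates. This gives the optimal rate for stochastic inputs and a single model that serves all finite-state planners on adversarial inputs. Constructing that model efficiently remains open.

## References

- Arlotto, A.; Gans, N.; and Steele, J. M. 2014. Markov decision problems where means bound variances. *Operations Research*.
- Asriev, A. V.; and Rotar, V. I. 1990. On asymptotic optimality in probability and almost surely in dynamic control. *Stochastics and Stochastic Reports*.
- Blum, A.; and Burch, C. 2000. On-line learning and the metrical task system problem. *Machine Learning*.
- Borodin, A.; Linial, N.; and Saks, M. 1992. An optimal on-line algorithm for metrical task system. *JACM*.
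- Emek, Y.; Lavi, R.; Niazadeh, R.; and Shi, Y. 2020. Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. arXiv:2005.01869.
- Geulen, S.; Vöcking, B.; and Winkler, M. 2010. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.
- Hutter, M. 2002. Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. *COLT*.
- Hutter, M. 2003. Optimality of universal Bayesian sequence prediction for general loss and alphabet. *JMLR*.
- Hutter, M. 2009. Open problems in universal induction & intelligence. *Algorithms*.
- Kleinberg, R.; Paes Leme, R.; Schneider, J.; and Teng, Y. 2023. U-calibration: Forecasting for an unknown agent. *COLT*.
- Levin, L. A. 1976. Uniform tests of randomness. *Soviet Mathematics Doklady*.
- Luo, H.; Senapati, S.; and Sharan, V. 2024. Optimal multiclass U-calibration error and beyond. *NeurIPS*.
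- Marton, K. 1996. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability*.
- Merhav, N.; and Feder, M. 1998. Universal prediction. *IEEE Transactions on Information Theory*.
- Merhav, N.; Ordentlich, E.; Seroussi, G.; and Weinberger, M. J. 2002. On sequential strategies for loss functions with memory. *IEEE Transactions on Information Theory*.
- Mohri, M.; Sanford, C.; Schneider, J.; Vodrahalli, K.; and Wu, Y. 2026. Next-token prediction and regret minimization. arXiv:2603.28499.
- Sandroni, A. 2003. The reproducible properties of correct forecasts. *International Journal of Game Theory*.
- Sinclair, S. R.; et al. 2023. Hindsight learning for MDPs with exogenous inputs. *ICML*.
- Tunstall, B. P. 1967. *Synthesis of noiseless compression codes*. PhD thesis, Georgia Institute of Technology.
- Vitter, J. S.; and Krishnan, P. 1996. Optimal prefetching via data compression. *JACM*.
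- Vovk, V.; Takemura, A.; and Shafer, G. 2005. Defensive forecasting. *AISTATS*.
- Wang, K.; Song, Z.; Theocharous, G.; and Mahadevan, S. 2022. Smoothed online combinatorial optimization using imperfect predictions. arXiv:2204.10979.

# Appendix

The *span* of a function of the state is its maximum minus its minimum. By Assumption 3.2, every optimal cost-to-go function has span at most $B$. This holds in any model, at any history, and up to any bounded stopping time. It also holds for the offline cost-to-go on a fixed sequence.

## A Proofs of Theorem 3.3 and Corollary 3.4

Dynamic regret depends on the future, so it cannot define stopping times directly. The first lemma gives a running version that depends only on the past.

**Lemma A.1.** *There are functions $W_t$ on $\mathcal S$, determined by $\theta_{\le t}$ and of span at most $B$, with the following property. For any run with states $s_t$ and cumulative costs $C_t$, the quantity $\rho_t=C_t-W_t(s_t)$ satisfies*
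$$\rho_0=0,\qquad0\le\rho_t-\rho_{t-1}\le2B,\qquad\rho_T\le C_T-\mathrm{OPT}.$$

*Proof.* Let $W_0(s_0)=0$, let $W_0(s)=B$ for $s\neq s_0$, and let $m_0=0$. With $\min\emptyset=\infty$, define
$$\widetilde W_t(s')=\min\{W_{t-1}(s)+c_t(s,a,\theta_t):\phi_t(s,a,\theta_t)=s'\},$$
$$m_t=\min_{s'}\widetilde W_t(s'),\qquad W_t=\min\{\widetilde W_t,\;m_t+B\}.$$
Then $m_t\le W_t\le m_t+B$, and $m_t\ge m_{t-1}$ because costs are nonnegative.

The increment of $\rho$ is $c_t+W_{t-1}(s_{t-1})-W_t(s_t)$. It is nonnegative since $W_t\le\widetilde W_t$. It is at most $B+(m_{t-1}+B)-m_t\le2B$.

Let $O_t(s)$ be the offline optimal cost of rounds $t+1,\dots,T$ from state $s$. We claim that $W_t(s)+O_t(s)\ge\mathrm{OPT}$ for all $t$ and $s$. For $t=0$ this holds because $O_0(s_0)=\mathrm{OPT}$ and $O_0$ has span at most $B$.

Assume the claim for $t-1$. Every transition from $s$ to $s'$ satisfies $c_t+O_t(s')\ge O_{t-1}(s)$, so $\widetilde W_t+O_t\ge\mathrm{OPT}$. If $s^*$ attains $m_t$, then for every $s$,
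$$m_t+B+O_t(s)\ge\widetilde W_t(s^*)+O_t(s^*)\ge\mathrm{OPT}.$$
This proves the claim. At $t=T$ it gives $W_T\ge\mathrm{OPT}$. ∎

The second lemma is the window argument.

**Lemma A.2.** *On a finite filtered probability space with law $Q$, let $u_t,v_t,Y_t$ be adapted processes that start at zero. Suppose that the increments of $u$ and $v$ lie in $[0,K]$, that $|Y_t|\le K$, and that $Z_t=u_t-v_t+Y_t$ is a supermartingale. Then for every $\eta>0$,*
$$\mathbb E_Q\exp\big(\eta Z_T-4\eta^2K(2K+u_T+v_T)\big)\le1.\tag{2}$$
*Consequently, if $\mathrm{KL}(P\|Q)\le R$, then*
$$\mathbb E_PZ_T\le16KR+4\sqrt{KR\,(3K+2\,\mathbb E_Pv_T)}.\tag{3}$$

*Proof.* Let $\tau_0=0$. Let $\tau_i$ be the first time after $\tau_{i-1}$ by which $u+v$ has grown by at least $2K$, or $T$ if there is no such time. The number of windows $N=\sum_{i=1}^T\mathbf 1[\tau_{i-1}<T]$ satisfies
$$N\le1+\frac{u_T+v_T}{2K}.\tag{4}$$

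Before the last round of a window, $u+v$ has grown by less than $2K$. Hence each of $u$ and $v$ grows by at most $3K$ over the window, and
$$Z_{\tau_i}-Z_{\tau_{i-1}}\in-Y_{\tau_{i-1}}+[-4K,4K].$$
This interval has length $8K$ and is known at time $\tau_{i-1}$. By optional stopping, the increment has nonpositive conditional mean. It is zero when $\tau_{i-1}=T$. Hoeffding's lemma therefore gives
$$\mathbb E_Q\big[e^{\eta(Z_{\tau_i}-Z_{\tau_{i-1}})}\mid\mathcal F_{\tau_{i-1}}\big]\le\exp\big(8\eta^2K^2\,\mathbf 1[\tau_{i-1}<T]\big).$$
Iterating over $i=1,\dots,T$ yields $\mathbb E_Q\exp(\eta Z_T-8\eta^2K^2N)\le1$. With (4), this proves (2).

Next apply the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^F$ to the exponent in (2). Write $z=\mathbb E_PZ_T$ and $\nu=\mathbb E_Pv_T$. Since $u_T\le Z_T+v_T+K$,
$$z\le R/\eta+4\eta K(3K+2\nu+z).$$
If $z\le0$, then (3) is immediate. Otherwise, optimizing over $\eta$ gives $z^2\le16KRz+16KR(3K+2\nu)$. Since $z^2\le xz+y$ implies $z\le x+\sqrt y$ for $x,y\ge0$, (3) follows. ∎

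*Proof of Theorem 3.3.* Let $(s_t,C_t,\rho_t)$ describe the run of $\pi_Q$. Let $(s'_t,C'_t,\rho'_t)$ describe the run of any policy $\pi$ on the same inputs. Define
$$Z_t=\big[C_t+V_t(s_t)\big]-\big[C'_t+V_t(s'_t)\big].\tag{5}$$
By (1), the first bracket is a $Q$-martingale and the second is a $Q$-submartingale. So $Z$ is a $Q$-supermartingale, and $Z_T=\mathrm{cost}(\pi_Q)-\mathrm{cost}(\pi)$.

We can write $Z_t=\rho_t-\rho'_t+Y_t$ with
$$Y_t=(W_t+V_t)(s_t)-(W_t+V_t)(s'_t).$$
Here $Y_0=0$ and $|Y_t|\le2B$. By Lemma A.1, Lemma A.2 applies with $u=\rho$, $v=\rho'$ and $K=2B$. Take $\pi$ optimal for $P$. Then $\mathbb E_Pv_T\le\Gamma$, and (3) is the stated bound. ∎

*Proof of Corollary 3.4.* If $Q\ge wP$, then $\mathrm{KL}(P\|Q)\le\ln(1/w)$, which gives the first claim.

For the second, apply (2) to (5) with $K=2B$ and $\eta=\epsilon/(8B)$. Using $\rho_T\le\mathrm{Reg}(\pi_Q)$ and $\rho'_T\le\mathrm{Reg}(\pi)$,
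$$\mathbb E_Q\exp\Big(\eta\big[(1-\epsilon)\mathrm{Reg}(\pi_Q)-(1+\epsilon)\mathrm{Reg}(\pi)-4\epsilon B\big]\Big)\le1 .$$
The same expectation under $P$ is at most $1/w$. Markov's inequality completes the proof. ∎

## B Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Cut the last window at $T$, so that $\sigma_{J+1}=T$. Let $V^j$ be the value function of plan $j$. Set $V_t=V^j_t$ for $\sigma_j\le t<\sigma_{j+1}$, and $V_T=0$. Let $n_t$ be the number of windows that have ended by time $t$, so that $n_T=J$.

Compare the algorithm with the optimal policy for $P$ through
$$Z_t=\big[C_t+V_t(s_t)\big]-\big[C'_t+V_t(s'_t)\big]-2Bn_t .$$
Consider a round $t$ in window $j$. With $V^j_t$ in place of $V_t$ and $n_{t-1}$ in place of $n_t$, this expression has conditional $Q$-mean at most $Z_{t-1}$, by (1).

If the window continues, these replacements change nothing. If it ends at $t$, passing from $V_t^j$ to $V_t$ raises the difference of the brackets by at most $2B$, because both functions have span at most $B$. The increase in $n_t$ pays for this. Hence $Z$ is a $Q$-supermartingale.

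Apply Lemma A.2 with $u=\rho$, $v=\rho'+2Bn$, the process $Y$ defined as before, and $K=4B$. Write $\bar J=\mathbb E_PJ\ge1$. Since $\Delta=\mathbb E_PZ_T+2B\bar J$,
$$\Delta\le2B\bar J+64BR+4\sqrt{4BR\,(2\Gamma+16B\bar J)}\le2B\bar J+64BR+12\sqrt{B\Gamma R}+32B\sqrt{R\bar J}.$$
The theorem follows from $2\sqrt{R\bar J}\le R+\bar J$. ∎

*Proof of Corollary 3.6.* Part 1 is immediate.

**Part 2.** Every internal node of a scenario tree has conditional probability at least $1/M$. So there are at most $M$ internal nodes at each depth, and at most $MT$ in all. Each needs one model query and $O(|\mathcal S||\mathcal A||\Theta|)$ operations.

Every window but the last contributes more than $\ln M$ to $\ln(1/Q(\theta_{\le T}))$. The $P$-expectation of this quantity is $\mathrm{Ent}(P)+R$.

**Part 3.** For each symbol $y$, let $n(y)$ be the largest power of two not exceeding the number of observed transitions out of $y$, or $0$ if there are none. Estimate row $y$ by the add-one rule from the first $n(y)$ such transitions. Plan up to $T$ in the estimated chain, and replan whenever some $n(y)$ changes. Each plan is a dynamic program on $\mathcal S\times\Theta$, and $J\le1+m(1+\log_2T)$.

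If $X\sim\mathrm{Bin}(n,p)$ with $p>0$, then $\mathbb E[1/(X+1)]\le1/((n+1)p)$. By Jensen's inequality, the add-one estimate from $n$ independent samples has expected KL error at most
$$\ln\frac{n+m}{n+1}\le\frac m{n+1}.$$

Generate the chain from independent lists, where list $y$ holds i.i.d. draws from row $y$. The $i$-th transition out of $y$, if it occurs, is predicted from the first $n$ entries of list $y$. Here $n$ depends only on $i$, and $n+1\ge i/2$. KL errors are nonnegative, so we may also count transitions that do not occur. Thus
$$R\le m\sum_{i=1}^T\frac{2m}{i}\le2m^2(1+\ln T).$$
Now apply Theorem 3.5. ∎

## C Proof of Theorem 3.7

Decisions and inputs lie in $\{0,1\}$. Round $t$ costs $\mathbf 1[x_t\ne\theta_t]+b\,\mathbf 1[x_t\ne x_{t-1}]$, with no switching cost in round 1. The input consists of $n$ runs of length $b$, and run $i$ repeats a symbol $\omega_i$. Thus $T=nb$. Under $Q$ the symbols $\omega_i$ are independent and uniform.

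Let $y_1=x_1$, and for $i\ge2$ let $y_i$ be the decision held just before run $i$. Then $y_i$ depends only on $\omega_{<i}$ and the policy's coins. If $y_i\ne\omega_i$, the policy either switches during run $i$ or loses all of its $b$ rounds. Hence
$$\mathrm{cost}\ge b\sum_{i=1}^n\mathbf 1[y_i\ne\omega_i].\tag{6}$$

**Biased inputs.** Let $n=m\ell$, and split the runs into $m$ groups of $\ell$. Fix $r\in(0,1/8]$ and put $\beta=\sqrt{r/(4\ell)}$. Each group has a favored symbol. Under $P$, each $\omega_i$ independently equals the favored symbol of its group with probability $1/2+\beta$. Then $\mathrm{KL}(P\|Q)\le4n\beta^2=mr$. A constant decision shows that $\Gamma\le nb$.

Choose the favored symbols independently and uniformly. By Pinsker's inequality, each of the two possible laws of a group is within total variation $\sqrt{r/2}\le1/4$ of uniform. They are thus within $1/2$ of each other, so $y_i$ differs from the favored symbol with probability at least $1/4$. By (6), the average cost is at least $nb(1/2-\beta+\beta/2)$.

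Playing the favored symbols costs at most $nb(1/2-\beta)+b(m-1)$ in expectation. Therefore some $P$ has
$$\Delta\ge b\Big(\frac{m\sqrt{\ell r}}4-(m-1)\Big).\tag{7}$$

**Deterministic inputs.** Let $n=32m$ and let $P$ be a point mass on a sequence of runs. Then $\Gamma=0$ and $\mathrm{KL}(P\|Q)=n\ln2\le32m$. Averaged over a uniform choice of the sequence, (6) gives cost at least $16b$ per group of 32 runs.

A sum of 32 uniform signs has mean absolute value $32\binom{32}{16}2^{-32}>4$. So playing the majority symbol of each group costs at most $14b$ in losses on average, and at most $b$ in switching. Therefore some $P$ has
$$\Delta\ge bm.\tag{8}$$

**Choice of parameters.** Let $n_0=\lfloor\Gamma_0/b\rfloor\ge\Gamma_0/(2b)$. It suffices to prove $\Delta=\Omega\big(b\sqrt{n_0R_0}+bR_0\big)$.

- If $R_0\le32$, use (7) with $m=1$, $\ell=n_0$ and $r=R_0/256$. This gives $\Delta\ge b\sqrt{n_0R_0}/64$. In this case $R_0\le6\sqrt{n_0R_0}$.
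- If $32<R_0<n_0/512$, use (7) with $m=\lfloor R_0\rfloor$, $\ell=\lfloor n_0/m\rfloor\ge512$ and $r=1/8$. Since $\sqrt{\ell r}\ge8$, this gives $\Delta\ge bm\sqrt{\ell r}/8\ge b\sqrt{n_0R_0}/46$. In this case $R_0\le\sqrt{n_0R_0}$.
- Otherwise use (8) with $m=\lfloor R_0/32\rfloor$. This gives $\Delta\ge bR_0/64$. In this case $\sqrt{n_0R_0}\le23R_0$.

In all three cases $\Gamma\le\Gamma_0$, $\mathrm{KL}(P\|Q)\le R_0$ and $T\le\max\{\Gamma_0,bR_0\}$. ∎

## D Proof of Theorem 3.8

The bound is affine in the planning error, so we may condition on the coins and take $\hat\pi$ deterministic. We have $0\le\alpha_t\le2B$, since costs lie in $[0,B]$ and $V_t$ has span at most $B$.

Define $Z$ by (5) for $\hat\pi$ and the optimal policy for $P$. Put $Z'_t=Z_t-\sum_{i\le t}\alpha_i$. At every history, the increment of $Z'$ has nonpositive mean under $q_t$. The increment is at most $6B$, because $\rho$ rises by at most $2B$ and $Y$ by at most $4B$.

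For the analysis only, we repair the model where it is much smaller than the truth. Define $p_t$ arbitrarily at $P$-null histories, and let
$$\tilde q_t=\max\{q_t,p_t/4\},\qquad e_t=\sum_\theta(\tilde q_t-q_t)(\theta),\qquad q'_t=\frac{\tilde q_t}{1+e_t}.$$
If $q<p/4$, then $(\sqrt p-\sqrt q)^2\ge p/4$. Hence $e_t\le\min\{H_t,1/4\}$.

Using $\ln x\le x-1$ twice, and omitting symbols with $\tilde q_t=0$,
$$\mathrm{KL}(p_t\|q'_t)\le\sum_\theta\Big(p_t\ln\frac{p_t}{\tilde q_t}-p_t+\tilde q_t\Big)\le\sum_\theta\frac{(p_t-\tilde q_t)^2}{\tilde q_t}\le9\sum_\theta\big(\sqrt{p_t}-\sqrt{\tilde q_t}\big)^2\le9H_t .$$
The third step uses $p_t\le4\tilde q_t$. The fourth uses that $\tilde q_t$ lies between $q_t$ and $p_t$. So the repaired model $Q'$ has $\mathrm{KL}(P\|Q')\le9R_H$.

Under $q'_t$, the increment of $Z'$ has mean at most $6Be_t$. Thus $Z'_t-6B\sum_{i\le t}e_i$ is a $Q'$-supermartingale. Apply Lemma A.2 with
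$$u=\rho,\qquad v_t=\rho'_t+\sum_{i\le t}(\alpha_i+6Be_i),\qquad K=6B.$$
With $D=\mathbb E_P\sum_t\alpha_t+6BR_H$, inequality (3) gives
$$\Delta(\hat\pi)\le D+864BR_H+4\sqrt{54BR_H\,(18B+2\Gamma+2D)}.$$
The theorem follows from $2\sqrt{BR_HD}\le BR_H+D$. ∎

## E Proof of Theorem 4.1

**Step 1: one problem and one controller.** Fix an admissible problem, a controller $\pi$, a number $\epsilon\in(0,1/2]$, and a model $Q$ of full support. Use the filtration generated by the inputs and the soft planner's actions.

The conditional mean of each planning error is at most $B/T$. So the process (5) for $\tilde\pi_Q$ and $\pi$, minus $tB/T$, is a supermartingale. Apply (2) with $u=\rho$, $v_t=\rho'_t+tB/T$, $K=3B$ and $\eta=\epsilon/(12B)$. By Lemma A.1, the exponent in (2) is at least
$$\eta\big[(1-\epsilon)\mathrm{Reg}(\tilde\pi_Q)-(1+\epsilon)\mathrm{Reg}(\pi)-(1+7\epsilon)B\big].$$

For $\theta\in\Theta^T$, let $\bar r(Q,\theta)$ be the mean of $\mathrm{Reg}(\tilde\pi_Q)$ over the coins. Define the test
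$$E(Q,\theta)=\exp\Big(\frac{\epsilon}{12B}\big[(1-\epsilon)\bar r(Q,\theta)-(1+\epsilon)\mathrm{Reg}(\pi)-5B\big]\Big).$$
Jensen's inequality over the coins gives
$$\sum_\theta Q(\theta)E(Q,\theta)\le1.\tag{9}$$
On models of full support, the conditionals, the values (1) and the action probabilities are continuous in $Q$. Hence $E(\cdot,\theta)$ is continuous.

**Step 2: a fixed point.** Let $E_1,E_2,\dots$ be countably many such tests, with positive weights satisfying $\sum_iw_i\le1$. Let $U$ be uniform on $\Theta^T$. For a distribution $\mu$ on $\Theta^T$, put
$$Q_\mu=(1-\delta)Q_0+\tfrac\delta2U+\tfrac\delta2\mu,\qquad F_n(\mu,\theta)=\sum_{i\le n}w_iE_i(Q_\mu,\theta).$$

Map $\mu$ to the set of distributions supported on the maximizers of $F_n(\mu,\cdot)$. This correspondence has nonempty convex values, and its graph is closed by continuity. Kakutani's theorem gives a fixed point $\mu_n$. By (9),
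$$\tfrac\delta2\max_\theta F_n(\mu_n,\theta)=\tfrac\delta2\sum_\theta\mu_n(\theta)F_n(\mu_n,\theta)\le\sum_\theta Q_{\mu_n}(\theta)F_n(\mu_n,\theta)\le1 .$$

Let $\mu$ be a limit point of the $\mu_n$, and let $Q=Q_\mu$. Then $Q\ge(1-\delta)Q_0$. By continuity, $E_i(Q,\theta)\le2/(\delta w_i)$ for all $i$ and $\theta$.

Write $L_i=\ln(2/(\delta w_i))\ge1$. Taking logarithms and using $1-\epsilon\ge1/2$, the problem, controller and $\epsilon$ of test $i$ satisfy, on every sequence,
$$\mathbb E\,\mathrm{cost}(\tilde\pi_Q)-\mathrm{cost}(\pi)\le4\epsilon\,\mathrm{Reg}(\pi)+10B+\frac{24BL_i}{\epsilon}.\tag{10}$$

**Step 3: choosing the tests.** Scaling the costs and $B$ together leaves the soft planner unchanged, so assume $B=1$. Fix the sizes $(|\mathcal S|,|\mathcal A|,k)$ and put $\xi=1/(4T^4|\mathcal A|)$.

For each $(\phi,s_0)$, partition the cost tables $[0,1]^{\mathcal S\times\mathcal A\times\Theta}$ into cubes of side $\xi$. Choose one admissible representative from each cube that contains one. Create a test for each representative, each $k$-state controller, and each $\epsilon\in\{2^{-1},\dots,2^{-\lceil\log_2T\rceil}\}$. The number of these tests is at most
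$$|\mathcal S|\cdot\big(4T^4|\mathcal A||\mathcal S|\big)^{|\mathcal S||\mathcal A||\Theta|}\cdot k^{1+k|\Theta|}|\mathcal A|^{k|\mathcal S|}\cdot\lceil\log_2T\rceil .$$
Spread the weight $2^{-|\mathcal S|-|\mathcal A|-k}$ evenly over them. The weights over all sizes sum to at most one, and $L_i=O(L)$.

Since $\mathrm{Reg}(\pi)\le BT$ and $L_i\ge1$, the grid contains an $\epsilon$ within a factor two of $\min\{1/2,\sqrt{BL_i/\mathrm{Reg}(\pi)}\}$. For this $\epsilon$, inequality (10) proves the theorem for every representative.

**Step 4: passing to all problems.** Replace an admissible cost table by its representative. Every cost changes by at most $\xi$, so every $G_t$ changes by at most $T\xi$. The log-probability of each action changes by at most $2T\xi/\gamma$.

On a fixed input sequence, the law of the planner's action sequence therefore changes by at most $2T^2\xi/\gamma$ in total variation. Its expected cost changes by at most
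$$T\xi+BT\cdot\frac{2T^2\xi}{\gamma}=T\xi+2T^4\xi\ln|\mathcal A|\le B .$$
The controller's actions do not depend on the cost table, so $\mathrm{cost}(\pi)$ changes by at most $T\xi\le B$. The same holds for $\mathrm{OPT}$. These changes are absorbed by the term $O(BL)$. ∎
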